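# Distributed Optimization in Arbitrary Norms: The Primal-Dual Method of Multipliers and the UMD Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the minimization of a sum of closed, proper and convex functions over a graph whose edges carry linear equality constraints. The $O(1/K)$ rate of the primal-dual method of multipliers (PDMM) is a Euclidean statement, and converting it to another norm can cost a power of the problem size. We determine the optimal rate when the edges carry an arbitrary finite-dimensional norm $X$ and are combined in $\ell_p$, $1<p<\infty$. Each cost is assumed to have a bounded domain or an injective constraint matrix.

We extend PDMM so that, after $K$ iterations, the objective error plus $\Lambda$ times the constraint violation is at most $\beta_p(X)R\Lambda/K$. Here $R$ is a known bound on the edge values of a solution, and $\beta_p(X)$ is the UMD (unconditional martingale differences) constant of $X$. As $K\to\infty$, this constant is exactly optimal among deterministic algorithms that access the costs through a bounded number of penalized local minimizations per iteration. The worst case is taken over all graphs, with parallel edges allowed.

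For scalar constraints the method has a closed form, and the constant is $\max\{p,p/(p-1)\}-1$. For a general norm the penalty is defined variationally, and we do not claim that it can be evaluated efficiently.

**Index Terms**—Distributed optimization, PDMM, non-Euclidean geometry, UMD spaces, lower bounds.

## I. Introduction

Many tasks in signal processing and machine learning require the nodes of a graph $G=(\mathcal V,\mathcal E)$ to solve

$$\min_x\ f(x)=\sum_{i\in\mathcal V}f_i(x_i)\quad\text{s.t.}\quad A_{i|e}x_i+A_{j|e}x_j=c_e\quad\forall e=(i,j)\in\mathcal E \tag{1}$$

by exchanging messages with their neighbors. Zhang and Heusdens [1] introduced PDMM for this problem. They proved an $O(1/K)$ rate for general convex costs, under both synchronous and cyclic updating. PDMM was later identified as a Peaceman–Rachford splitting, closely related to the alternating direction method of multipliers (ADMM) [2].

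These methods use quadratic penalties, so their guarantees are Euclidean. Applications often call for other norms. One may need every edge constraint to be accurate, or need neighbors to agree on distributions in total variation or on matrices in spectral norm. Passing through the Euclidean norm then loses a polynomial factor. The loss is real: on a star, PDMM with any fixed penalties can need $\Omega(\sqrt{|\mathcal E|})$ iterations to bring the largest violation below $1/2$ (Section VII).

In the literature, one line of work selects or adapts the quadratic penalties [3]–[5]. Bregman ADMM [6] allows other penalties, but its $O(1/K)$ bound is on the squared violation. Sherman's area convexity [7], refined and extended to box-spectraplex games in [8], gives $O(1/K)$ rates with logarithmic dimension dependence for particular bilinear games. With unlimited messages, certain convex programs can be solved by gathering entire subproblems at single nodes [9]. In Euclidean space, the order $1/K$ is optimal for proximal oracles [10]. To our knowledge, it has not been known which norms admit a dimension-free $O(1/K)$ rate for (1), or what the best constant is.

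In this paper, we answer both questions. Our starting point is a feature of [1]: every node optimizes a primal and a dual variable, using both $f_i$ and its conjugate. We couple these two optimizations through a convex *edge potential* built from the norm. The resulting rate is $\beta_p(X)R\Lambda/K$ on every graph (Corollary 1).

We then prove an asymptotically equal lower bound (Theorem 3). It covers deterministic algorithms that use a bounded number of local minimizations per iteration, with arbitrary real-valued convex penalties and unlimited messages. The hard instances have many parallel edges. In this model, a family of norms admits a uniform $O(1/K)$ rate if and only if its UMD constants are bounded.

Several of our tools are borrowed. The potential is constructed by Burkholder's method [11]–[13], in the bilinear form used by Nazarov and Treil [14]. Foster, Rakhlin and Sridharan [15] used UMD spaces and Burkholder functions for a different problem, adaptive regret in online learning. The duality argument of Lemma 2 is in the style of [16]. The lower bound builds on the hidden-piece technique of [10], [17].

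## II. Problem Setting

In this section, we fix the notation, state our assumption, and recall the UMD constant.

### A. Notations

We allow parallel edges, so that a vector constraint may be split into blocks. Let $\mathcal E_i$ be the set of edges at node $i$, and let $A_i$ stack the matrices $A_{i|e}$, $e\in\mathcal E_i$. For $e=(i,j)$, define the edge values and the residual by

$$y_{i|e}(x_i)=A_{i|e}x_i-\tfrac12c_e,\qquad r_e(x)=y_{i|e}(x_i)+y_{j|e}(x_j).$$

Each edge has a finite-dimensional normed space $X_e$, with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Fix $1<p<\infty$, and let $q=p/(p-1)$ and $p^*=\max\{p,q\}$. For vectors indexed by the edges, we write

$$\|r\|=\Big(\sum_e\|r_e\|^p\Big)^{1/p},\qquad \|v\|_*=\Big(\sum_e\|v_e\|_*^q\Big)^{1/q}.$$

The convex conjugate of a function $F$ is denoted by $F^*$. Following [1], node $i$ holds multipliers $\lambda_i=(\lambda_{i|e})_{e\in\mathcal E_i}$ and has the primal-dual function

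$$g_i(x_i,\lambda_i)=f_i(x_i)+f_i^*(A_i^T\lambda_i)-\tfrac12\sum_{e\in\mathcal E_i}c_e^T\lambda_{i|e}.$$

By Fenchel's inequality, for every $x_i'\in\operatorname{dom}f_i$,

$$g_i(x_i,\lambda_i)\ge f_i(x_i)-f_i(x_i')+\sum_{e\in\mathcal E_i}\lambda_{i|e}^Ty_{i|e}(x_i'). \tag{2}$$

When $x_i'=x_i$, equality holds if and only if $A_i^T\lambda_i\in\partial f_i(x_i)$.

### B. Problem assumption

**Assumption 1.** (a) Each $f_i$ is closed, proper and convex, and either $\operatorname{dom}f_i$ is bounded or $A_i$ is injective. (b) Problem (1) has a solution $x^\star$ with finite cost.

Part (a) serves to make the local minimizations solvable. We write $u^\star_{i|e}=y_{i|e}(x_i^\star)$, so that $u^\star_{i|e}=-u^\star_{j|e}$. Let $u_e^\star$ denote either of these two vectors. For a weight $\Lambda>0$, the error of an estimate is

$$\operatorname{err}_\Lambda(x)=f(x)-f(x^\star)+\Lambda\|r(x)\|.$$

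If (1) has a Lagrange multiplier of dual norm at most $\Lambda/2$, then $f(x)-f(x^\star)\ge-\frac\Lambda2\|r(x)\|$. In that case $\operatorname{err}_\Lambda(x)$ bounds both $|f(x)-f(x^\star)|$ and $\frac\Lambda2\|r(x)\|$.

### C. The UMD constant

Let $\sigma_1,\sigma_2,\dots$ be independent fair coins with values $\pm1$. A *dyadic martingale* $U_0,\dots,U_T$ has a deterministic start and increments

$$dU_t=U_t-U_{t-1}=\sigma_tD_t(\sigma_1,\dots,\sigma_{t-1}).$$

**Definition 1.** The UMD constant $\beta_p(X)$ is the least $\beta$ such that

$$\mathbb E\Big\|\sum_t\epsilon_t\,dU_t\Big\|^p\le\beta^p\,\mathbb E\|U_T\|^p$$

for all $X$-valued dyadic martingales with $U_0=0$ and all fixed signs $\epsilon_t=\pm1$.

In finite dimension, $1\le\beta_p(X)<\infty$. General martingales give the same constant [18, Ch. 4]. For a Euclidean space of any dimension, $\beta_p=p^*-1$ [12], [13].

Fix a scale $\alpha>0$ and define

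$$b(u,v)=\tfrac1p\|\alpha u\|^p+\tfrac1q\|v/\alpha\|_*^q\ \ge\ |v^Tu|.$$

We will use Definition 1 in the following form.

**Lemma 1.** Let $(U_t,V_t)$ be a dyadic martingale starting at $(0,0)$. Then

$$\mathbb E\sum_t|dV_t^TdU_t|\le\beta_p(X)\,\mathbb E\,b(U_T,V_T).$$

*Proof.* Let $\epsilon_t\in\{\pm1\}$ be the sign of $dV_t^TdU_t$. Since $\sigma_t^2=1$, it depends only on $\sigma_1,\dots,\sigma_{t-1}$. Definition 1 also applies to such signs. To see this, replace step $t$ by two steps with the fixed signs $+1$ and $-1$, move in the step whose sign is $\epsilon_t$, and stay still in the other. The martingale property and Hölder's inequality then give

$$\mathbb E\sum_t|dV_t^TdU_t|=\mathbb E\,V_T^T\sum_t\epsilon_tdU_t\le\beta_p(X)\,(\mathbb E\|V_T\|_*^q)^{1/q}(\mathbb E\|U_T\|^p)^{1/p}.$$

Young's inequality completes the proof. ∎

## III. Edge Potentials

In this section, we isolate the property of quadratic penalties on which PDMM relies. We then obtain it in every norm.

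**Definition 2.** A real-valued convex function $h(u,v)\ge0$ is *admissible with constant $B$* if, for all $u$ and $v$,

$$h(u,v)-h(-u,v)=v^Tu, \tag{3}$$

$$h(u,v)+h(-u,v)\le B\,b(u,v). \tag{4}$$

Its conjugate $\Phi(\eta,\xi)=\sup_{u,v}\,[\eta^Tu+v^T\xi-h(u,v)]$ is called an *edge potential*.

Since $h\ge0=h(0,0)$, we have $\Phi(0,0)=0$. Adding (3) and (4) bounds $h$ from above, which gives

$$\Phi(\eta,\xi)\ge\eta^Tu+v^T\xi-\tfrac12\big[B\,b(u,v)+v^Tu\big]\qquad\forall u,v. \tag{5}$$

**Example 1.** Let $X$ be Euclidean, $p=2$ and $\rho=\alpha^2$. Then $h=\|\rho u+v\|^2/(4\rho)$ is admissible with constant 1. Its potential equals $\rho\|\xi\|^2$ if $\eta=\rho\xi$, and $+\infty$ otherwise.

**Theorem 1.** Every finite-dimensional normed space $X$ has an admissible function with constant $\beta=\beta_p(X)$.

*Proof.* For $z=(u,v)$, define

$$m(z)=\inf\ \mathbb E\Big[\beta\,b(U_T,V_T)-\sum_t|dV_t^TdU_t|\Big].$$

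The infimum is over dyadic martingales of any finite length that start at $z$. The constant martingale gives $m\le\beta b$. Changing signs shows that $m$ is even in $u$ and even in $v$.

We next bound $m$ from below. Given a martingale starting at $z$, construct one that starts at 0, moves to $\pm z$, and then follows the given martingale or its negative. Applying Lemma 1 to it yields $m(z)\ge|v^Tu|$. In particular, $m$ is finite.

Now let $d=(d_u,d_v)$. A martingale may move from $z$ to $z\pm d$ and continue nearly optimally from there. Therefore

$$m(z)\le\tfrac12\big[m(z+d)+m(z-d)\big]-|d_v^Td_u|. \tag{6}$$

Set $h(u,v)=\frac12[m(u,v)+v^Tu]$. The average of the bilinear term over $z\pm d$ is $v^Tu+d_v^Td_u$, so (6) shows that $h$ is midpoint convex. It is also locally bounded, and hence convex. The lower bound on $m$ gives $h\ge0$. Evenness gives (3), and $m\le\beta b$ gives (4). ∎

## IV. Primal-Dual Method of Multipliers in Arbitrary Norms

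In this section, we describe the algorithm. Each edge $e$ is given a potential $\Phi_e$ with constant $B_e\ge1$. The potential depends only on $X_e$, $p$ and $\alpha$.

### A. Synchronous updating scheme

A message is a pair $s=(\eta,\xi)$. Initially, each end of each edge holds the message $(0,0)$. At every iteration, node $i$ takes the message $(\eta_e,\xi_e)$ that it holds on each edge $e\in\mathcal E_i$ and computes

$$(x_i,\lambda_i)\in\arg\min\Big[g_i(x_i,\lambda_i)+\sum_{e\in\mathcal E_i}\Phi_e\big(\lambda_{i|e}-\eta_e,\ \xi_e-y_{i|e}(x_i)\big)\Big]. \tag{7}$$

It then sends along $e$ the message

$$s_e'=\big(\lambda_{i|e}-\eta_e,\ \xi_e-y_{i|e}(x_i)\big). \tag{8}$$

After $K$ updates, it outputs the average $\bar x_i^K$ of its $K$ primal estimates.

### B. Asynchronous updating scheme

More generally, each end of edge $e$ keeps a queue that initially contains at most $\tau_e$ zero messages. A node may update whenever all its queues are nonempty. It removes one message from each queue and performs (7)–(8).

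The synchronous scheme has $\tau_e=1$. So does cyclic updating, in which only the lower-indexed end of each edge starts with a message. If messages on $e$ take up to $\tau_e$ iterations to arrive, then $\tau_e$ initial messages at each end allow both nodes to proceed without waiting.

### C. Simplifying node-based computations

In two cases, the update reduces to a single minimization over $x_i$ that does not involve $f_i^*$.

*1) Euclidean edges with $p=2$.* The potential of Example 1 forces $\lambda_{i|e}=2\rho\xi_e-\rho y_{i|e}$. The objective in (7) then equals

$$\Big[g_i-\sum_e\lambda_{i|e}^Ty_{i|e}\Big]+\sum_e\rho\|\xi_e\|^2 .$$

By (2), the bracket is nonnegative. It vanishes exactly when $x_i$ minimizes $f_i+\sum_e(\frac\rho2\|y_{i|e}\|^2-2\rho\xi_e^Ty_{i|e})$. Moreover, $2\rho\xi_e'=\lambda_{i|e}-\rho y_{i|e}$. This is the PDMM of [1, Table I] with penalty matrices $\rho I$.

*2) Scalar edges with any $p$.* Splitting every constraint into its rows, this case covers the $\ell_p$ norm of the entire residual. Let $\beta=p^*-1$. For real $a_1,a_2$, put $\mu=|a_1+a_2|/2$ and $\delta=|a_1-a_2|/2$, and define

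$$W_0=\mu^p-\beta^p\delta^p,\qquad W_1=p(1-1/p^*)^{p-1}(\mu-\beta\delta)(\mu+\delta)^{p-1}.$$

With $\kappa=\alpha^p(2/\beta)^{p-1}/p$, let

$$W(a_1,a_2)=\begin{cases}\kappa W_1&\text{if }(p-2)(\mu-\beta\delta)\ge0,\\ \kappa W_0&\text{otherwise.}\end{cases}$$

This is Burkholder's function. It is symmetric, concave in each argument, and satisfies $W\ge\kappa W_0$ [12], [13]. Writing $\partial_1W$ for its derivative in the first argument, we replace (7) by

$$\begin{aligned}&\psi_e(y)=-\eta_ey-\int_0^y\partial_1W(\xi_e,\xi_e-t)\,dt,\\ &x_i\in\arg\min\Big[f_i(x_i)+\sum_{e\in\mathcal E_i}\psi_e(y_{i|e}(x_i))\Big],\qquad \lambda_{i|e}=-\psi_e'(y_{i|e}(x_i)).\end{aligned} \tag{9}$$

The messages are still given by (8).

**Proposition 1.** The penalties $\psi_e$ are convex, and (9) is solvable under Assumption 1. Theorem 2 and Corollary 1 below hold for this update with $B_e=p^*-1$.

*Proof.* See Appendix A. ∎

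## V. Convergence Analysis

In this section, we first construct an inequality for a single update. We then sum it over the network.

### A. Constructing an inequality

**Lemma 2.** Suppose that Assumption 1(a) holds and that the incoming messages $s_e$ have finite potentials. Then (7) has a minimizer, and every minimizer satisfies

$$g_i(x_i,\lambda_i)+\sum_{e\in\mathcal E_i}\Phi_e(s_e')\le\sum_{e\in\mathcal E_i}\Phi_e(s_e). \tag{10}$$

*Proof.* Stack the vectors over $e\in\mathcal E_i$, and let $h$ and $\Phi$ be the sums of the $h_e$ and the $\Phi_e$. Define

$$F(y)=\inf\{f_i(x_i):\ y_{i|e}(x_i)=y_e\ \ \forall e\in\mathcal E_i\}.$$

By Assumption 1(a), $F$ is closed, proper and convex, and the infimum is attained whenever it is finite. We also have $g_i(x_i,\lambda)=f_i(x_i)+F^*(\lambda)$.

Consider the proper convex function

$$k(u,v)=F(-u)+F^*(v)+\eta^Tu-v^T\xi .$$

Its conjugate satisfies $k^*(-\eta',-\xi')=F^*(\eta+\eta')+F(\xi-\xi')$. Since $h$ is real-valued, Fenchel's duality theorem [19, Thm. 31.1] gives

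$$\min_{\eta',\xi'}\big[\Phi(\eta',\xi')+F^*(\eta+\eta')+F(\xi-\xi')\big]=-\inf_{u,v}\,[h+k].$$

With $\lambda=\eta+\eta'$ and $y=\xi-\xi'$, the left side is problem (7). For the right side, we use $F(-u)+F^*(v)\ge-v^Tu$ and then (3):

$$h(u,v)+k(u,v)\ge h(-u,v)-\eta^T(-u)-v^T\xi\ge-\Phi(\eta,\xi).$$

Hence the minimum in (7) is attained and is at most $\Phi(\eta,\xi)$. ∎

By induction, all messages have finite potentials, so the algorithm is well defined.

### B. Convergence rate

**Theorem 2.** Let Assumption 1 hold. Suppose that every node has performed $K$ updates under either scheme of Section IV. Then, for every $v$,

$$f(\bar x^K)-f(x^\star)-v^Tr(\bar x^K)\le\frac1K\sum_{e\in\mathcal E}\tau_eB_e\,b(u_e^\star,v_e). \tag{11}$$

*Proof.* Call a message *remaining* if it has not been consumed. Sum (10) over all updates. The potentials of the consumed messages cancel, and the initial potentials are zero. Thus

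$$\sum_{\text{updates}}g_i(x_i,\lambda_i)+\sum_{\text{remaining}}\Phi_e(s)\le0. \tag{12}$$

For a message $s=(\eta,\xi)$ on edge $e$ addressed to node $j$, define $\ell(s)=\eta^Tu^\star_{j|e}+v_e^T\xi$. When node $i$ replaces $s$ by $s'$, equation (8) and $u^\star_{j|e}=-u^\star_{i|e}$ give

$$\ell(s')-\ell(s)=-\lambda_{i|e}^Tu^\star_{i|e}-v_e^Ty_{i|e}(x_i).$$

Since $\ell$ vanishes on the initial messages,

$$\sum_{\text{remaining}}\ell(s)=-\sum_{\text{updates}}\ \sum_{e\in\mathcal E_i}\lambda_{i|e}^Tu^\star_{i|e}-K\,v^Tr(\bar x^K). \tag{13}$$

In (12), bound $g_i$ from below by (2) with $x_i'=x_i^\star$. Bound $\Phi_e(s)$ from below by (5) at $(u^\star_{j|e},v_e)$, where $j$ is the addressee of $s$. By (13), the terms containing $\lambda$ cancel, and we obtain

$$\sum_{\text{updates}}[f_i(x_i)-f_i(x_i^\star)]-K\,v^Tr(\bar x^K)\le\sum_{\text{remaining}}\tfrac12\big[B_eb(u_e^\star,v_e)+v_e^Tu^\star_{j|e}\big].$$

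Every term on the right is nonnegative. Each end of $e$ has consumed $K$ messages and has been sent $K$ messages, so at most $\tau_e$ remaining messages are addressed to it. The terms for the two ends add up to $B_eb(u_e^\star,v_e)$. Jensen's inequality applied to the $f_i$ now yields (11). ∎

**Corollary 1.** Suppose that $\|u^\star\|\le R$ and $\beta_p(X_e)\le\beta$ for all $e$. Use the potentials of Theorem 1 with $\alpha^p=\Lambda R^{1-p}$. Under Assumption 1, synchronous and cyclic updating both satisfy

$$\operatorname{err}_\Lambda(\bar x^K)\le\frac{\beta R\Lambda}{K}. \tag{14}$$

*Proof.* In (11), choose $v$ with $\|v\|_*=\Lambda$ and $-v^Tr=\Lambda\|r\|$. The choice of $\alpha$ gives $(\alpha R)^p=(\Lambda/\alpha)^q=R\Lambda$. Hence $\sum_eb(u_e^\star,v_e)\le R\Lambda$. ∎

**Remark 1.** Inequality (11) holds for every $\alpha>0$. Knowledge of $R$ is needed only to obtain the best constant.

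## VI. Optimality of the Rate

In this section, we show that the constant in (14) cannot be improved. We first specify the competing algorithms.

**Definition 3.** A *local-minimization algorithm* is deterministic and knows all problem data except the costs. In each of $K$ iterations, every node makes at most $Q$ successive queries about its own cost, where $Q\ge1$ does not depend on the graph. The nodes then exchange arbitrary messages.

A query at node $i$ is a real-valued convex function $\Psi(x_i,\lambda_i)$ such that $g_i+\Psi$ has a minimizer for every cost allowed by Assumption 1(a). The answer is any minimizer, together with the values of $f_i$ and $f_i^*$ that appear in $g_i$.

This class contains ADMM and both forms of PDMM in [1], with fixed or adaptive penalty matrices. It also allows nonquadratic penalties that couple different edges.

Consider all problems that satisfy Assumption 1, carry the norm $X$ on every edge, and have $\|u^\star\|\le R$. Let $\varepsilon_K$ be the infimum, over local-minimization algorithms, of the worst value of $\operatorname{err}_\Lambda$ over these problems and all valid answers.

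**Theorem 3.** For every $\beta'<\beta_p(X)$ there is an integer $T$, depending only on $X$, $p$ and $\beta'$, such that for all $K$ and $Q$,

$$\frac{\beta'R\Lambda}{K+T+1}\le\varepsilon_K\le\frac{\beta_p(X)R\Lambda}{K}.$$

Consequently, $\lim_{K\to\infty}K\varepsilon_K=\beta_p(X)R\Lambda$.

*Proof.* For the upper bound, add $\gamma b$ to the function $h$ of Theorem 1, where $\gamma>0$. The sum is admissible with constant $\beta_p(X)+2\gamma$, and its conjugate is real-valued. By Lemma 2, (7) is then a valid query. Apply the proof of Corollary 1 and let $\gamma\to0$. The lower bound is proved in Appendix B. ∎

In particular, the original PDMM has the asymptotically optimal constant in Euclidean geometry, and the update (9) has it in every $\ell_p$ geometry.

## VII. Application to Particular Norms

In this section, we combine our results with known UMD constants. We then study the largest violation over the edges.

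### A. Norms on the edges

Table I lists values of the limit in Theorem 3. The constants are taken from [12], [13], [18] and [20].

**Table I.** The optimal constant $\lim_{K\to\infty}K\varepsilon_K/(R\Lambda)$.

| Edge norm | Exponent | Constant |
|---|---|---|
| Euclidean, any dimension | $p$ | exactly $p^*-1$ |
| Schatten $p$-norm, any size | $p$ | $\Theta(p^*)$ |
| $\ell_1$ or $\ell_\infty$ on $\mathbb R^d$ | $2$ | $\Theta(\log(d+1))$ |
| Nuclear or spectral, $d\times d$ | $2$ | $\Theta(\log(d+1))$ |

There are uniformly convex Banach spaces whose finite-dimensional subspaces have unbounded UMD constants [18, Ch. 4]. By Theorem 3, uniform convexity is therefore not sufficient for a dimension-free $O(1/K)$ rate in the model of Definition 3.

### B. The worst edge

Let the edges be Euclidean, with $|\mathcal E|\ge8$ and $\|u_e^\star\|\le1$ for every $e$. Take $p=\ln|\mathcal E|$, so that $\|u^\star\|\le3$. Corollary 1 gives

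$$f(\bar x^K)-f(x^\star)+\Lambda\max_e\|r_e(\bar x^K)\|\le\frac{3\Lambda\ln|\mathcal E|}{K}.$$

In a *feasibility problem*, every $f_i$ is an indicator function. Every edge is then violated by at most $3\ln|\mathcal E|/K$. The next result shows that fixed quadratic penalties cannot achieve this, and that no deterministic algorithm can remove the logarithm.

**Proposition 2.** Consider solvable feasibility problems with scalar edges and $|u_e^\star|\le1$.

(a) On a star, fix any penalties $\rho_e>0$ independently of the costs. For some problem, synchronous PDMM with zero initial messages has $\max_e|r_e(\bar x^K)|\ge1-K/\sqrt{|\mathcal E|}$.

(b) For integers $K\ge k\ge1$, there is a graph with at most $24K4^k$ edges on which every deterministic $K$-round algorithm with outputs $x_i\in\operatorname{dom}f_i$ violates some edge of some problem by at least $k/(3K)$. This holds even if the nodes know the graph and can send entire cost functions to their neighbors.

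*Proof.* See Appendix C. ∎

## VIII. Conclusion

We have extended PDMM to arbitrary finite-dimensional norms by coupling its primal and dual updates through an edge potential. The constant in the resulting $O(1/K)$ rate is the UMD constant of the norm. It is asymptotically optimal for deterministic local-minimization algorithms. The update is explicit for $\ell_p$ norms of the residual. For matrix norms we have determined the number of iterations, but an efficiently computable potential remains to be found.

## Appendix A: Proof of Proposition 1

We first show that $\psi_e$ is convex. Direct differentiation shows that $W_0$ and $W_1$ have the same value and gradient on $\mu=\beta\delta$. Also, $\partial W_1/\partial\delta=0$ at $\delta=0$ when $p\ge2$, and $\partial W_1/\partial\mu=0$ at $\mu=0$ when $p\le2$. Hence $W$ is continuously differentiable.

Let $\nu=\max\{|a_1|,|a_2|\}=\mu+\delta$. Then $W_1$ is a positive multiple of $\nu^{p-2}[p^*a_1a_2-(p^*-2)\nu^2]$. Away from finitely many lines, its mixed second derivative is a positive multiple of $\nu^{p-2}$. The mixed second derivative of $W_0$ is $p(p-1)(\mu^{p-2}+\beta^p\delta^{p-2})/4>0$.

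Thus $\partial_1W(a_1,\cdot)$ is increasing. By homogeneity, it tends to $\pm\infty$ at the two ends of the line. So $\psi_e$ is convex and grows superlinearly, and (9) has a minimizer. The optimality condition is $A_i^T\lambda_i\in\partial f_i(x_i)$, which gives $g_i=\sum_e\lambda_{i|e}y_{i|e}$.

The proof of Theorem 2 uses the potentials only through (5), (10) and their zero initial values. It therefore suffices to assign to each message a number $\phi$ with these three properties.

By (8) and (9), every message has the form $\eta=\partial_1W(\xi^-,\xi)$, where $\xi^-$ is the second component of the message that it replaced. For initial messages, take $\xi^-=0$. Define

$$\phi=W(\xi^-,\xi)+\eta(\xi-\xi^-),$$

which is zero initially. Concavity in the first argument gives

$$\phi-\eta w\ge W(\xi-w,\xi)\qquad\forall w\in\mathbb R. \tag{15}$$

In an update, $\xi'=\xi-y$, $\lambda=\eta+\eta'$ and $\phi'=W(\xi,\xi')-\eta'y$. By symmetry of $W$ and (15) with $w=y$,

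$$\phi'+\lambda y=W(\xi',\xi)+\eta y\le\phi.$$

Summing over $e\in\mathcal E_i$ gives (10).

Next take $w=u$ in (15) and use $W\ge\kappa W_0$. This gives

$$\phi-\eta u\ge\kappa|\xi-u/2|^p-\frac{\beta}{2p}|\alpha u|^p.$$

By Young's inequality, $\kappa|\xi-u/2|^p\ge v(\xi-u/2)-\frac{\beta}{2q}|v/\alpha|^q$. Together these two bounds give (5) with $B=\beta$. ∎

## Appendix B: Proof of the Lower Bound in Theorem 3

By scaling, we may take $R=\Lambda=1$. We turn a nearly extremal martingale into a problem in which each iteration reveals only one further step of the martingale.

**Step 1: the martingale.** Choose a dyadic martingale $U_0=0,\dots,U_T$ with $\mathbb E\|U_T\|^p=1$ that has a sign transform of $L^p$ norm $S>\beta'$. After inserting zero steps, we may assume that the signs are $(-1)^{t+1}$. By duality, there is a function $V$ of the same coins with $\mathbb E\|V\|_*^q=1$ and

$$\sum_{t=1}^T(-1)^{t+1}a_t=S,\qquad a_t=\mathbb E\,V^TdU_t.$$

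Let $V_t=\mathbb E[V\mid\sigma_1,\dots,\sigma_t]$, with $V_t=\mathbb EV$ for $t\le0$ and $V_t=V$ for $t\ge T$. Then $\mathbb E(V_t-V_{t-1})^TU_T$ equals $a_t$ for $1\le t\le T$, and is zero otherwise.

**Step 2: a random problem.** Put $M=K+T+1$. Join two nodes by $n=MN$ parallel edges, divided into groups $m=0,\dots,M-1$ of $N$ edges each. Both variables lie in $X^n$, and the constraints are $x_{1,e}-x_{2,e}=0$.

Give each edge its own independent coins. For an edge $e$ in group $m$, use these coins to define

$$u_e=n^{-1/p}(-1)^mU_T,\qquad v_{t,e}=n^{-1/q}V_{t-m}.$$

Let $\mathcal G_t$ be the $\sigma$-field generated by the coins $\sigma_l$, $l\le t-m$, of all edges in all groups $m$. Then $v_t$ is $\mathcal G_t$-measurable.

Let $N\to\infty$. By the law of large numbers, in probability, $\|u\|$ tends to 1, $\|v_t\|_*$ tends to a limit of at most 1, and

$$v_t^Tu\to\theta_t=\frac1M\sum_{m=0}^{M-1}(-1)^m\,\mathbb E\,V_{t-m}^TU_T.$$

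For $T\le t\le M$, Step 1 gives

$$\theta_t-\theta_{t-1}=\frac1M\sum_{l=1}^T(-1)^{t-l}a_l=(-1)^{t+1}\frac SM. \tag{16}$$

In this range, $\theta_t$ thus takes one value at even $t$, and a value larger by $S/M$ at odd $t$.

Fix $\gamma>0$. On the unit ball $\|x\|\le1$, define

$$f_1(x)=\max_{T\le t\le M,\ t\text{ even}}(v_t^Tx-\gamma t),\qquad f_2(x)=\max_{T\le t\le M,\ t\text{ odd}}(-v_t^Tx-\gamma t).$$

Both costs are $+\infty$ outside the ball. Assumption 1 holds, and $\|u^\star\|\le1$.

**Step 3: a run with truncated costs.** For iteration $k$, let $t_1(k)$ be the even member and $t_2(k)$ the odd member of $\{T+k-1,T+k\}$. Let $f_i^k$ be $f_i$ with the pieces $t>t_i(k)$ removed. Run the algorithm, answering the queries of node $i$ in iteration $k$ according to $f_i^k$.

Since $\Psi$ is real-valued, $(x,\lambda)$ is a valid answer exactly when there are $w$ and $x'$ with

$$w\in\partial f_i^k(x),\qquad A_i^T\lambda\in\partial f_i^k(x'),\qquad(-w,-A_ix')\in\partial\Psi(x,\lambda). \tag{17}$$

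Here $A_i=\pm I$. Select $(x,\lambda,w,x')$ by a fixed rule that depends only on $\Psi$ and $f_i^k$.

By induction, everything known at the start of iteration $k$ is $\mathcal G_{T+k-1}$-measurable. The points $x,x'$ selected at node $i$ during that iteration are $\mathcal G_{t_i(k)}$-measurable and lie in the unit ball. The outputs $\hat x_1,\hat x_2$ are $\mathcal G_{M-1}$-measurable.

**Step 4: the run is valid for the full costs.** Let $z$ be $\mathcal G_t$-measurable with $\|z\|\le1$, and let $s>t$. Given $\mathcal G_t$, the quantity $(v_s-v_t)^Tz$ is a sum of independent centered terms, one for each edge. Its conditional variance is at most

$$Cn^{-2/q}\sum_e\|z_e\|^2\le C\max\{n^{-2/q},n^{-1}\},\qquad C=4\max\|V\|_*^2.$$

We apply Chebyshev's inequality to the at most $4QK$ points selected in Step 3 and to the two outputs. For large $N$, there is then an outcome of the coins for which all of the following hold:

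1. $|(v_s-v_{t_i(k)})^Tz|\le\gamma$ for every point $z$ selected at node $i$ in iteration $k$ and every $t_i(k)<s\le M$.
2. $|(v_M-v_{M-1})^T\hat x_i|\le\gamma$ for each output that lies in the unit ball.
3. $\|u\|\le1+\gamma$, $\|v_{M-1}\|_*\le1+\gamma$, and $|v_t^Tu-\theta_t|\le\gamma$ for $T\le t\le M$.

Fix such an outcome. By property 1, no removed piece exceeds piece $t_i(k)$ at a selected point $z$. Hence $f_i(z)=f_i^k(z)$. Since $f_i\ge f_i^k$ everywhere, it follows that $\partial f_i^k(z)\subseteq\partial f_i(z)$.

So (17) also holds for $f_i$. The returned values agree as well, because $f_i^*(A_i^T\lambda)=\lambda^TA_ix'-f_i(x')$. The run is therefore a valid run on the problem with costs $f_1,f_2$.

**Step 5: the error.** Evaluate both costs at $u/(1+\gamma)$. By (16) and property 3,

$$f(x^\star)\le\frac{-S/M+2\gamma}{1+\gamma}.$$

If an output lies outside the unit ball, the error is infinite. Otherwise, keep only the pieces $M-1$ and $M$, one of which belongs to each cost. Properties 2 and 3 give

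$$f(\hat x)\ge v_{M-1}^T(\hat x_1-\hat x_2)-\gamma-2\gamma M\ge-\|\hat x_1-\hat x_2\|-3\gamma-2\gamma M.$$

Hence

$$\operatorname{err}_1(\hat x)\ge\frac{S/M-2\gamma}{1+\gamma}-3\gamma-2\gamma M.$$

Letting $\gamma\to0$ gives $\varepsilon_K\ge S/M>\beta'/(K+T+1)$. ∎

## Appendix C: Proof of Proposition 2

**(a)** Use the constraints $x_0-x_j=0$, where node 0 is the center. All costs are zero, except that the leaf with the smallest penalty $\rho_{\min}$ is constrained to equal 1.

Write the PDMM messages as $z=2\rho_e\xi$, so that an update sends $z-2\rho_ey$. Let $Z^2$ be the sum of $z^2/\rho_e$ over all current messages.

The center computes $x_0=\sum_ez_e/\sum_e\rho_e$, and its update preserves $Z$. A free leaf returns $-z$, which also preserves $Z$. The constrained leaf returns $z+2\rho_{\min}$, which increases $Z$ by at most $2\sqrt{\rho_{\min}}$.

After $t$ iterations, $Z\le2t\sqrt{\rho_{\min}}$. By the Cauchy–Schwarz inequality, the next estimate of the center satisfies $|x_0|\le2t/\sqrt{|\mathcal E|}$. Averaging over $t=0,\dots,K-1$ proves the claim.

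**(b)** We use a high-girth argument of the kind familiar from local algorithms [21]. There is a cubic graph $H$ with girth at least $2k+3$ and $n_H\le2^{2k+4}$ vertices [22]. Replace each edge of $H$ by a path of $L=\lceil K/k\rceil$ edges. The new graph has $3Ln_H/2\le24K4^k$ edges.

Each node chooses one number in $[-1,1]$ for each incident edge. The edge constraint requires the two numbers on an edge to sum to zero. The numbers of a node of degree two must sum to zero. A vertex of $H$ is either *active*, in which case its numbers must sum to one, or has no further restriction.

For an edge $e$ on the path that replaces $\{a,a'\}$, let problem $P_e$ activate the vertices within $H$-distance $k$ of $\{a,a'\}$. By the girth condition, these vertices induce a tree in $H$.

To solve $P_e$, put zero flow on the path from $a$ to $a'$. Let an active vertex with inflow $\varphi\in[0,1]$ send $(1+\varphi)/2$ along each of its two outward paths. The inactive vertices absorb what they receive. Thus $P_e$ is feasible.

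The output of a node $i$ depends only on the costs within distance $K$ of it. For every $e\in\mathcal E_i$, all vertices of $H$ within that distance are active in $P_e$. Node $i$ therefore gives the same output in all the problems $P_e$, $e\in\mathcal E_i$.

Now add up, over all edges $e$, the residual of $e$ in $P_e$. Grouping the terms by node shows that the total is $n_H$. Some residual is therefore at least $2/(3L)\ge k/(3K)$. ∎
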